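\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\P{\mathbb P}
\def\cE{\mathcal E}
\def\cF{\mathcal F}
\def\cS{\mathcal S}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Tail estimation without the tail: breakdown, optimality and adaptivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how well the index of a heavy-tailed distribution can be estimated when the $k_0$ largest of $n$ observations are corrupted, for $k_0$ up to a fixed fraction of the sample. Our model is infinite dimensional. The slowly varying part of the tail has a convergent expansion in powers $t^{-\rho_j}$, with unknown coefficients and unknown exponents $\rho_j\ge j\rho$. The Fr\'echet, Burr, generalized Pareto and Student laws are of this type. On clean data the minimax rate is $(\log n)^{2/\rho}/\sqrt n$, and this rate survives contamination if and only if $k_0=O(n/(\log n)^{4/\rho})$. When a fixed upper fraction of the sample is corrupted, the minimax rate is still polynomial, and its exponent is one half of an explicit harmonic measure. One estimator covers all these regimes without knowing $k_0$, and it recovers the extreme quantiles as well. We also find the minimax rate when an arbitrary subset of the data is replaced. The main tool is a two-constants theorem for M\"untz series which is uniform in the exponents.
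\end{abstract}

\section{Introduction}

Since the work of Hill \cite{hill} and Hall \cite{hall}, semiparametric inference on heavy tails has been based on a vanishing fraction of the sample, namely its largest values. This paper is about what can be learned when those values cannot be trusted.

Let $X_1,\dots,X_n$ be independent with distribution $F$ on $(0,\infty)$, and suppose that the tail quantile function satisfies
\begin{equation}\label{e:Q}
Q_F(t):=F^{-1}(1-1/t)=t^{\xi}L(t),\qquad t>1,
\end{equation}
where $L$ is slowly varying and $\xi=\xi(F)>0$ is the tail index. In the {\em Hall class}, where $L(t)=c(1+O(t^{-\rho}))$, the minimax rate for $\xi$ is $n^{-\rho/(2\rho+1)}$ (see Hall and Welsh \cite{hallwelsh} and Drees \cite{drees}).

Bhattacharya, Kallitsis and Stoev \cite{bks17,bks19} studied estimators with a {\em strict upper breakdown point}, which make no use of the values of the top $k_0$ order statistics (see also \cite{brazauskas} and \cite{zou}). For exact Pareto data, their trimmed Hill estimator is essentially efficient for every $k_0$. In the Hall class it keeps the minimax rate if $k_0=o(n^{2\rho/(2\rho+1)})$, and they asked what the optimal rate is under heavier contamination. Their two results leave a wide gap. A positive breakdown point is available in a two-parameter model, whereas the semiparametric guarantee covers only a polynomially small fraction of outliers.

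This gap cannot be closed in the Hall class itself. Take a Pareto law and, beyond $t=2/\beta$, change the slope of $\log Q_F$ against $\log t$ by a small multiple of $\beta^\rho$. The new law is still in the Hall class. With probability tending to one, the change affects only the top $\beta n$ observations, so no estimator with breakdown point $\beta$ is uniformly consistent.

The usual heavy-tailed laws have no such bend. For all those used in \cite{bks17}, the term $t^{-\rho}$ is the first one of a convergent expansion. We shall assume that such an expansion exists, and treat both its coefficients and its exponents as unknown. Bias-corrected estimators exploit the first term of the expansion (see \cite{beirlant}, \cite{feuerverger}, \cite{caeiro}, the robust version in \cite{dierckx}, and the confidence sets in \cite{honest}). Their remaining bias is in general a power of the sample fraction used. Hence their rates stay polynomially slower than $n^{-1/2}$, and they give no consistency at a positive breakdown point.

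In Section \ref{sec:fit}, we show that in our model the quantiles below level $1-\beta$ determine the entire tail in a stable way, and we introduce an estimator based on this fact. In Section \ref{sec:optimal}, we find the minimax rate for every $k_0$ (Theorem \ref{t:main}). It is within a power of $\log n$ of the parametric rate, even when $n/(\log n)^{4/\rho}$ extremes are corrupted. If $k_0=\lfloor\beta n\rfloor$ and the expansion holds for $t\ge t_0$, the rate is
\begin{equation}\label{e:headline}
n^{-\frac12+\frac2\pi\arctan\{(t_0\beta)^{\rho/4}\}},
\end{equation}
up to logarithmic factors. If the exponents are known to be $\rho,2\rho,3\rho,\dots$, then $\rho/4$ becomes $\rho/2$. Thus the price of not knowing the exponents is exactly a halving of $\rho$. As far as we know, these rates are new even for $k_0=0$.

With known exponents $j\rho$, the problem is one of analytic continuation. There the role of harmonic measure is classical \cite{nevanlinna}; see \cite{demanet} and \cite{trefethen} for numerical extrapolation, and \cite{daskalakis} for the extrapolation of truncated densities. With unknown exponents, there is no variable in which the expansion is a power series. Theorem \ref{t:muntz} overcomes this difficulty without any loss in the exponent.

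Section \ref{sec:adapt} shows that $k_0$ need not be known. Section \ref{sec:comp} compares the rates with the existing ones, and Section \ref{sec:disc} lists what remains open. The longer proofs are in the Appendix.

\section{The Trimmed Quantile Plot Fit}\label{sec:fit}

Fix $\rho>0$, $B>0$ and $t_0>1$.

\begin{definition}
The class $\cE$ consists of all $F$ as in \eqref{e:Q} such that $0<\xi\le B$ and, for $t\ge t_0$,
\begin{equation}\label{e:class}
\log L(t)=c_0+\sum_{j\ge1}c_j\,(t/t_0)^{-\rho_j},\qquad\text{where }\ \rho_j\ge j\rho\ \text{ and }\ \sum_{j\ge1}\rho_j|c_j|\le B.
\end{equation}
The subclass with $\rho_j=j\rho$ for all $j$ is denoted by $\cE^\circ$.
\end{definition}

Nothing is assumed about $F$ below $Q_F(t_0)$. The class $\cE$ grows as $\rho$ decreases, so $\rho$ only plays the role of a lower bound.

Suppose that $1-F(x)=x^{-1/\xi}g(x^{-\gamma})$ for large $x$, where $g$ is analytic at $0$ and $g(0)>0$. With $y=Q_F(t)^{-\gamma}$, we have $t^{-\gamma\xi}=y\,g(y)^{\gamma\xi}$ and $L(t)=g(y)^\xi$. By the inverse function theorem, \eqref{e:class} holds with $\rho_j=j\gamma\xi$ for suitable $t_0$ and $B$. This covers the Fr\'echet, Burr, generalized Pareto, absolute Student, $F$ and inverse gamma laws. For the Fr\'echet and generalized Pareto laws, any $t_0>1$ will do.

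To treat both classes at once, we let
$$(\cF,\theta)=(\cE,\rho/2)\qquad\text{or}\qquad(\cF,\theta)=(\cE^\circ,\rho).$$
We also fix $\bar\beta\in(0,1/t_0)$ and $\delta\in(0,1/3)$. The letters $c$ and $C$ denote positive constants depending only on $\rho,B,t_0,\bar\beta$ and $\delta$. Define
\begin{equation}\label{e:omega}
\omega(a)=1-\frac4\pi\arctan\sqrt a,\qquad \omega_\beta=\omega\big((t_0\beta)^\theta\big).
\end{equation}
The number $\omega(a)$ is the harmonic measure at the origin of the slit $[a,1)$ in the unit disc. For power series, the next result is the classical two-constants theorem \cite{nevanlinna}, apart from the value of the constant.

\begin{theorem}[two constants for M\"untz series]\label{t:muntz}
Let $g(z)=c_0+\sum_{j\ge1}c_jz^{\gamma_j}$ have real coefficients with $\sum_{j\ge1}|c_j|\le A$ and real exponents $\gamma_j\ge j+1/2$. If $0<a<1$, $0<\eta\le A$ and $|g|\le\eta$ on $[a,1]$, then
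$$\sup_{0\le z\le1}|g(z)|\le10\,A^{1-\omega(a)}\eta^{\omega(a)}.$$
\end{theorem}

We measure the distance between two tails by
\begin{equation}\label{e:loss}
d_\beta(F,G)=\sup_{t\ge t_0}\frac{|\log Q_F(t)-\log Q_G(t)|}{1+\log^+(\beta t)}.
\end{equation}
This controls the relative error of every extreme quantile. Letting $t\to\infty$ shows that $d_\beta(F,G)\ge|\xi(F)-\xi(G)|$.

\begin{proposition}\label{p:stable}
Let $F,G\in\cF$, $0<\beta\le\bar\beta$ and $0<\eta\le1$. If $|\log Q_F(t)-\log Q_G(t)|\le\eta$ for $t_0\le t\le1/\beta$, then
$$d_\beta(F,G)\le C\big(1+\beta^{\theta/2}\log(1/\eta)\big)^2\,\eta^{\omega_\beta}.$$
\end{proposition}

This suggests fitting the model to the lower part of the Pareto quantile plot, in the manner of minimum distance estimation \cite{donoholiu}. Let $X_1',\dots,X_n'$ be the observed, possibly corrupted, data. Write $X_{[j]}=X_{(n-j+1,n)}$ for the $j$-th largest clean value, and define $X'_{[j]}$ likewise. Put
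$$q_G(u)=\log Q_G(e^u),\qquad \tau=\log t_0,\qquad u_j=\sum_{i=j}^n\frac1i .$$
For a trimming level $k$ and a tolerance $\eta$, the set of laws which fit the data is
\begin{equation}\label{e:S}
\cS_k(\eta)=\Big\{G\in\cF:\ |\log X'_{[j]}-q_G(u_j)|<3B\eta\ \text{ for all }j>k\text{ with }u_j\ge\tau+\eta\Big\}.
\end{equation}
It does not depend on the values of the top $k$ order statistics. Any member of it may serve as an estimate of $F$. For definiteness, we estimate the index by $\widetilde\xi_k=\sup\{\xi(G):G\in\cS_k(\eta)\}$, with $\sup\emptyset=0$. This statistic is measurable because the inequality in \eqref{e:S} is strict.

\begin{proposition}\label{p:diam}
If $1\le k\le\bar\beta n$ and $1/k\le\eta\le c$, then all $F,G\in\cS_k(\eta)$ satisfy
$$d_{k/n}(F,G)\le C\big(1+(k/n)^{\theta/2}\log(1/\eta)\big)^2\,\eta^{\omega_{k/n}}.$$
\end{proposition}

\noindent These three results are proved in Section \ref{sec:proofs2}.

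\section{Optimality and Asymptotic Properties}\label{sec:optimal}

\subsection{The minimax rate under corrupted extremes}

\begin{definition}
The observed sample is a {\em $k_0$-contamination} of the clean one if $X'_{[j]}=X_{[j]}$ for all $j>k_0$. The top $k_0$ values are otherwise arbitrary and may depend on the whole clean sample.
\end{definition}

This allows both inflated and deflated extremes. Set
\begin{equation}\label{e:kn}
k_n=\big\lceil n(\log n)^{-2/\theta}\big\rceil,\qquad\eta_n=(\delta k_n)^{-1/2},
\end{equation}
and, for a given $k_0$,
\begin{equation}\label{e:rate}
k=k_0\vee k_n,\qquad x=k/k_n,\qquad r_n(k_0)=k^{-\omega_{k/n}/2}.
\end{equation}
Note that $1\le x\le(\log n)^{2/\theta}$.

\begin{theorem}[minimax rate]\label{t:main}
The following hold for $n\ge C$ and all $0\le k_0\le\bar\beta n$.
\begin{enumerate}
\item[(a)] For every $F\in\cF$ and every $k_0$-contamination, with probability at least $1-\delta$,
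$$F\in\cS_k(\eta_n)\qquad\text{and}\qquad\sup_{G\in\cS_k(\eta_n)}d_{k/n}(F,G)\le C\,x^{\theta+1/2}\,r_n(k_0).$$
In particular, $|\widetilde\xi_k-\xi(F)|$ obeys the same bound.
\item[(b)] For every estimator $\widehat\xi$, there are $F\in\cF$ and a $k_0$-contamination such that
$$\P\big(|\widehat\xi-\xi(F)|\ge c\,x^{-C}\,r_n(k_0)\big)\ge1/3.$$
\end{enumerate}
\end{theorem}

The proof is in Section \ref{sec:proofs3}. By part (a), the indices of the laws in $\cS_k(\eta_n)$ form a confidence set for $\xi$ whose coverage is uniform over $\cF$.

Let $R_n(k_0)$ be the minimax error. That is, $R_n(k_0)$ is the infimum of those $r$ for which some estimator is within $r$ of $\xi(F)$ with probability at least $1-\delta$, for all $F\in\cF$ and all $k_0$-contaminations.

\begin{corollary}\label{c:regimes}
As $n\to\infty$, with $k_0=k_0(n)\le\bar\beta n$:
\begin{enumerate}
\item[(i)] $R_n(0)\asymp(\log n)^{1/\theta}/\sqrt n$.
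\item[(ii)] $R_n(k_0)=O(R_n(0))$ if and only if $k_0=O(n/(\log n)^{2/\theta})$.
\item[(iii)] If $k_0=o(n)$, then $R_n(k_0)=n^{-1/2+o(1)}$.
\item[(iv)] If $k_0=\lfloor\beta n\rfloor$ with $0<\beta\le\bar\beta$, then $R_n(k_0)=n^{-\omega_\beta/2}(\log n)^{O(1)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
By \eqref{e:omega} and \eqref{e:kn}, we have $(1-\omega_{k/n})\log k\asymp x^{\theta/2}$. Theorem \ref{t:main} therefore gives
$$c\,x^{-C}\exp(c\,x^{\theta/2})\le\sqrt{k_n}\,R_n(k_0)\le C\,x^{C}\exp(C\,x^{\theta/2}),$$
which implies (i) and (ii). Parts (iii) and (iv) follow from the theorem because $x$ and $n/k$ are at most $(\log n)^{2/\theta}$.
\end{proof}

\begin{remark}
The growth condition on the exponents matters for the rate, but not for consistency. Suppose that only $\rho_j\ge\rho$ is required in \eqref{e:class}. Then $q_F'-q_G'$ extends analytically to $\Re u>\tau$, where it differs from $\xi(F)-\xi(G)$ by at most $2Be^{-\rho(\Re u-\tau)}$. If $q_F-q_G\to0$ uniformly on $[\tau,\log(1/\beta)]$, then Montel's theorem and the identity theorem force $\xi(F)-\xi(G)\to0$. So the fit over this larger class is still uniformly consistent at breakdown point $\beta$.
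\end{remark}

\subsection{Arbitrary replacements}

Now let an adversary inspect the sample and replace any $m$ of its values, possibly at random. This may shift the ranks of all the other observations. Let $R_n'(m)$ be the corresponding minimax error over $\cF$.

\begin{theorem}\label{t:replace}
For $n\ge C$ and $1\le m\le cn$,
$$R_n'(m)\asymp\frac{(\log n)^{1/\theta}}{\sqrt n}+\frac mn\Big(\log\frac nm\Big)^{2/\theta}.$$
The rate is attained by the fit \eqref{e:S}, with $k$ and $\eta$ depending on $m$.
\end{theorem}

Up to logarithms, this is the rate $n^{-1/2}+m/n$ of a regular parametric model. The proof is in Section \ref{sec:proofs3}.

\subsection{Divergent expansions}

Rates close to $n^{-1/2}$ do not require convergence of the expansion, nor any knowledge of $\rho$, $B$ and $t_0$. Say that $F$ has a {\em complete expansion} if, for every $R>0$, there are finitely many exponents $\rho_j>0$ and polynomials $P_j$ such that
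\begin{equation}\label{e:asym}
\log L(t)=c_0+\sum_jP_j(\log t)\,t^{-\rho_j}+O(t^{-R}),\qquad t\to\infty .
\end{equation}
This also covers absolute values of non-Gaussian symmetric stable variables, shifted Fr\'echet laws and finite Pareto mixtures.

\begin{theorem}\label{t:asym}
For every $\nu\in(0,1)$ there is an estimator $\widehat\xi$, depending only on $\nu$ and not using the top $\lceil n^\nu\rceil$ order statistics, such that $\widehat\xi-\xi(F)=O_P(n^{-\nu/2})$ for every $F$ with a complete expansion.
\end{theorem}

The estimator is a minimum distance form of the Shanks transformation \cite{shanks}. It is constructed in Section \ref{sec:proofs3}. Since \eqref{e:asym} says nothing about any bounded range of $t$, a positive breakdown point is impossible in this generality.

\section{Data driven trimming}\label{sec:adapt}

The sets $\cS_l(\eta_n)$ increase with $l$, and $\cS_n(\eta_n)=\cF$. As in the sequential test of \cite{bks17}, we move from the body of the sample towards its extremes. We stop at the last level at which some law in the model still fits:
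\begin{equation}\label{e:khat}
\widehat k_0=\min\{l\ge k_n:\ \cS_l(\eta_n)\ne\emptyset\}.
\end{equation}

\begin{theorem}[adaptivity]\label{t:adapt}
Let $F\in\cF$ and $n\ge C$. With probability at least $1-\delta$, simultaneously for all $k_0\le\bar\beta n$ and all $k_0$-contaminations, we have $\widehat k_0\le k_0\vee k_n$ and
$$\sup_{G\in\cS_{\widehat k_0}(\eta_n)}d_{k/n}(F,G)\le C\,x^{\theta+1/2}\,r_n(k_0),$$
where $k$, $x$ and $r_n(k_0)$ are as in \eqref{e:rate}.
\end{theorem}

\begin{proof}
The event used in the proof of Theorem \ref{t:main}(a) depends on the clean sample only, and not on $k_0$. On this event $F\in\cS_k(\eta_n)$. Hence $\widehat k_0\le k$ and $\cS_{\widehat k_0}(\eta_n)\subseteq\cS_k(\eta_n)$.
\end{proof}

\begin{remark}
The bound is the same as for known $k_0$, and $k_0$ may even depend on the data. The rule need not find all the outliers, since those that it accepts are compatible with a law close to $F$. When $\widehat k_0>k_n$, it is a lower confidence bound for $k_0$.
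\end{remark}

\section{Comparison with existing rates}\label{sec:comp}

Table \ref{tab:rates} sets Corollary \ref{c:regimes} beside the guarantees of \cite{bks17,bks19}. The gain comes from the stronger assumption \eqref{e:class}, which the standard examples of the Hall class satisfy.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|c|}\hline
 & Clean data & Trimming at no cost & Exponent of $1/n$ for $k_0=\beta n$\\\hline
Hall class & $n^{-\rho/(2\rho+1)}$ & $o(n^{2\rho/(2\rho+1)})$ & no consistency\\\hline
$\cE$ & $(\log n)^{2/\rho}/\sqrt n$ & $O(n/(\log n)^{4/\rho})$ & $\frac12-\frac2\pi\arctan\{(t_0\beta)^{\rho/4}\}$\\\hline
$\cE^\circ$ & $(\log n)^{1/\rho}/\sqrt n$ & $O(n/(\log n)^{2/\rho})$ & $\frac12-\frac2\pi\arctan\{(t_0\beta)^{\rho/2}\}$\\\hline
\end{tabular}
\caption{Rates for the tail index.}\label{tab:rates}
\end{table}

For example, take $\rho=1$, as for the Fr\'echet law. The Hill estimator then converges at the rate $n^{-1/3}$ on clean data. With $t_0\beta=0.01$, the exponent in the last column is $0.305$ for $\cE$ and $0.437$ for $\cE^\circ$. With $t_0\beta=0.001$, it is $0.388$ for $\cE$. In the latter case, an estimator which discards a fixed fraction of the extremes converges faster than the optimally tuned Hill estimator which keeps them.

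\section{Discussion}\label{sec:disc}

We have shown that a positive strict breakdown point is compatible with polynomial rates for the tail index and the extreme quantiles, in an infinite dimensional model containing the usual heavy-tailed laws. We found the exact exponent, the exact order of trimming that is free, and the cost of not knowing the exponents of the expansion.

Some questions remain. Our upper and lower bounds agree up to constants when $k_0=O(k_n)$ and in Theorem \ref{t:replace}, but only up to powers of $\log n$ for larger $k_0$. The rule \eqref{e:khat} adapts to $k_0$, but takes $\rho$, $B$ and $t_0$ as given. Finally, the fit \eqref{e:S} over $\cE$ is a nonconvex problem and our constants are large. We make no claim about its computation or its accuracy at moderate sample sizes.

\section{Appendix}

\subsection{Auxiliary Lemmas}

We write $\log X_i=q_F(E_i)$, where the $E_i$ are independent standard exponentials. Then $\log X_{[j]}=q_F(E_{[j]})$. By \eqref{e:class}, $q_F$ is $2B$-Lipschitz on $[\tau,\infty)$ for every $F\in\cE$.

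\begin{lemma}\label{l:renyi}
For $1\le l<n$ and $y>0$, we have $\P(\max_{j>l}|E_{[j]}-u_j|>y)\le1/(ly^2)$.
\end{lemma}

\begin{proof}
By R\'enyi's representation, $(E_{[j]})_j$ has the law of $(\sum_{i=j}^nE_i/i)_j$. Apply Kolmogorov's inequality and $\sum_{i>l}i^{-2}\le1/l$.
\end{proof}

Dividing a Laplace transform by one of its zeros is a classical device in the theory of exponential sums \cite{schwartz}. We need the fact that moving a zero to the right does not increase the norm of the kernel.

\begin{lemma}\label{l:move}
Let $K\in L^1[0,U]$ have Laplace transform $\Phi(s)=\int_0^Ue^{-su}K(u)\,du$. If $\Phi(\sigma)=0$ and $0<\sigma\le\gamma$, then $\Phi(s)(1-s/\gamma)/(1-s/\sigma)$ is the transform of some $\widetilde K\in L^1[0,U]$ with $\|\widetilde K\|_1\le\|K\|_1$.
\end{lemma}

\begin{proof}
Let $K_1(u)=\sigma\int_u^Ue^{-\sigma(w-u)}K(w)\,dw$. By Fubini's theorem, $\|K_1\|_1\le\|K\|_1$, and the transform of $K_1$ is $(\Phi(s)-\Phi(\sigma))/(1-s/\sigma)$. Take $\widetilde K=(\sigma/\gamma)K+(1-\sigma/\gamma)K_1$.
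\end{proof}

The next lemma shows that the origin is the hardest point to extrapolate to. It relies on Descartes' rule \cite[Part V, Problem 77]{polya}: a nonzero sum $\sum_ib_ie^{\lambda_is}$ with increasing real $\lambda_i$ has at most as many real zeros, counted with multiplicity, as $(b_i)$ has sign changes. Arguments of this type are standard for M\"untz polynomials with unconstrained coefficients \cite{borwein,smith}.

\begin{lemma}\label{l:origin}
Let $0<\gamma_1<\dots<\gamma_m$, $A,\eta>0$ and $0<z_0<a<1$. Let $\mathcal K$ be the set of $g(z)=c_0+\sum_{j=1}^mc_jz^{\gamma_j}$ with $|g|\le\eta$ on $[a,1]$ and $\sum_{j\ge1}|c_j|\le A$. Then $\max_{\mathcal K}g(z_0)\le\max_{\mathcal K}g(0)$.
\end{lemma}

\begin{proof}
Let $g$ maximize $g(z_0)$ over the compact set $\mathcal K$. Since the constant $\eta$ belongs to $\mathcal K$, it suffices to rule out $g(z_0)>\max\{g(0),\eta\}$. Suppose that this inequality holds, so that $g$ is not constant.

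Both constraints are convex and hold strictly at $0$, so the Kuhn--Tucker conditions apply. They give points $x_1<\dots<x_l$ in $[a,1]$, nonzero weights $w_i$ and a number $\lambda\ge0$ such that $g(x_i)=\eta\sgn w_i$, and such that $\psi(s)=z_0^s-\sum_iw_ix_i^s$ satisfies
$$\psi(0)=0,\qquad\psi(\gamma_j)=\lambda\sgn c_j\quad\text{whenever }j\ge1,\ c_j\ne0 .$$
Let $V$ and $V'$ be the numbers of sign changes in $(1,-w_1,\dots,-w_l)$ and in $(c_1,\dots,c_m)$. Let $c_*$ be the first nonzero term of the latter sequence, and $\gamma_*$ its exponent.

There are $V$ points among the $x_i$ at which $g$ takes the values $\eta,-\eta,\eta,\dots$ in turn. Thus $g'$ is positive somewhere in $(0,z_0)$, and afterwards has the signs $-,+,\dots$ at $V-1$ points. If $c_*<0$, then $g'$ is also negative near $0$. Descartes' rule for $g'$ gives
\begin{equation}\label{e:count1}
V'\ge V-1+\mathbf 1\{c_*<0\}.
\end{equation}
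If $\lambda=0$, then $\psi$ vanishes at $0$ and at $V'+1$ or more exponents. If $\lambda>0$, then $\psi$ vanishes at $0$ and at least $V'$ times beyond $\gamma_*$. If in addition $c_*>0$, then $\psi$ is positive both near $-\infty$ and at $\gamma_*$, so it has at least two zeros in between, counted with multiplicity. In all cases, Descartes' rule for $\psi$ gives $V\ge V'+1+\mathbf 1\{c_*>0\}$. This contradicts \eqref{e:count1}.
\end{proof}

The last two lemmas supply the lower bounds.

\begin{lemma}\label{l:extremal}
Let $p\ge1$ be an integer. Let $\eta=e^{-\Lambda}$ with $\Lambda\ge40$, let $(4\Lambda)^{-2}\le a<1$, and put $S=1+\Lambda\sqrt a$. There is a real power series $\varphi(z)=\sum_{j\ge0}\varphi_jz^j$ with $\varphi_1=0$ and $\sum_j(1+j)|\varphi_j|\le1$ such that
$$|\varphi(z)|\le\eta\,(a/z)^p\ \text{ on }[a,1],\qquad|\varphi|\le\eta^{\omega(a)}\ \text{ on }[0,a],\qquad\varphi(0)\ge c_pS^{-2p-13}\eta^{\omega(a)},$$
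where $c_p>0$ depends only on $p$.
\end{lemma}

\begin{proof}
Put $r=1-1/\Lambda$, $\alpha=ra$, $N=2p+2$ and $M=\Lambda-5\log\Lambda\in[\Lambda/2,\Lambda]$. Define
$$\zeta(z)=\frac{4M}{\pi N}\arctan\sqrt{\frac{\alpha-z}{1-\alpha z}},\qquad\Psi(z)=\Big(\frac{\sinh\zeta(z)}{\zeta(z)}\Big)^N .$$
As $\Psi$ is even in the square root, it is analytic in the unit disc and real on $(-1,1)$. We have $|\Re\arctan v|\le\pi/4$ for $|v|<1$, and $|\sinh\zeta/\zeta|\le e^{|\Re\zeta|}$. Hence $|\Psi|\le e^M$. With $\zeta_0=\zeta(0)$,
$$\kappa:=-\frac{\Psi'(0)}{\Psi(0)}=\Big(\coth\zeta_0-\frac1{\zeta_0}\Big)\frac{2M(1-\alpha)}{\pi\sqrt\alpha}\in\Big[0,\frac\Lambda{\sqrt a}\Big].$$
Let $D=(4\pi N)^N$ and
$$\varphi(z)=\frac{\eta}{DS}\,(1+\kappa rz)\,\Psi(rz).$$
Then $\varphi_1=0$. Since $\kappa\le4\Lambda^2$, we have $\eta|(1+\kappa z)\Psi(z)|\le5\Lambda^{-3}$ in the disc. Cauchy's estimates give $|\varphi_j|\le5\Lambda^{-3}r^j$, and so $\sum(1+j)|\varphi_j|\le5/\Lambda\le1$.

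For $z\in[a,1]$ the number $\zeta(rz)$ is purely imaginary, so $|\Psi(rz)|\le\min\{1,|\zeta(rz)|^{-N}\}$. If $z\ge2a$, then
$$|\zeta(rz)|\ge\frac{4M}{\pi N}\sqrt{r(z-a)}\ge\frac{\Lambda\sqrt z}{\pi N}\ge\frac{\sqrt{z/a}}{4\pi N}.$$
Therefore $|\Psi(rz)|\le D(a/z)^{p+1}$ on all of $[a,1]$. Together with $1+\kappa rz\le Sz/a$, this gives the first bound.

For $z\in[0,a]$ we have $0\le\zeta(rz)\le\zeta_0$ and $1+\kappa rz\le S$. Since $N\zeta_0=M(1-\omega(\alpha))\le\Lambda(1-\omega(a))$, the second bound follows.

Finally, $\sinh\zeta_0/\zeta_0\ge e^{\zeta_0}/(1+2\zeta_0)\ge e^{\zeta_0}/S$ and $N\zeta_0\ge M(1-\omega(a))-2$. By Bernoulli's inequality, $\Lambda^{1-\omega(a)}\le\Lambda^{2\sqrt a}\le S^2$. Thus $\Psi(0)\ge e^{-2}S^{-N-10}\eta^{\omega(a)-1}$, which gives the third bound.
\end{proof}

Below, $H^2(P_1,P_2)=\int(\sqrt{dP_1}-\sqrt{dP_2})^2$ and ${\rm TV}$ is the total variation distance. Recall that ${\rm TV}(P_1^n,P_2^n)\le\sqrt n\,H(P_1,P_2)$.

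\begin{lemma}\label{l:pair}
Let $a=(t_0\beta)^\theta$, $\eta$ and $S$ be as in Lemma \ref{l:extremal}. For every $b\in(0,c]$ there are $F_1,F_2\in\cF$ with
$$|\xi(F_1)-\xi(F_2)|\ge c\,b\,S^{-C}\eta^{\omega_\beta},\qquad H^2(F_1,F_2)\le Cb^2\beta\eta^{2\omega_\beta},\qquad{\rm TV}(F_1,F_2)\le Cb\beta\eta^{\omega_\beta}.$$
Moreover, the laws $F_i^*$ of $X\wedge Q_{F_1}(1/\beta)$, $X\sim F_i$, satisfy $H^2(F_1^*,F_2^*)\le Cb^2\beta\eta^2$.
\end{lemma}

\begin{proof}
Take $\varphi$ from Lemma \ref{l:extremal} with $p=\lceil2/\theta\rceil$, and write $\varphi=\varphi^{(1)}-\varphi^{(2)}$ as follows. For $\cE^\circ$, let $\varphi^{(2)}=0$. For $\cE$, let $\varphi^{(1)}$ and $-\varphi^{(2)}$ be the even and odd parts of $\varphi$. Put $z(u)=e^{-\theta(u-\tau)}$. Define $q_i=q_{F_i}$ by $q_i(0)=0$ and
$$q_i'(u)=B/2+b\,\varphi^{(i)}(z(u))\,\mathbf 1\{u\ge\tau\}.$$
For $b\le B/4$ we have $B/4\le q_i'\le3B/4$, and $|q_i''|\le b\theta$ on $(\tau,\infty)$. In the case of $\cE$, the exponents of $F_1$ are $j\rho$. Those of $F_2$ are $(j+1/2)\rho$, $j\ge1$, because $\varphi_1=0$. So $F_1,F_2\in\cF$ in both cases, and $\xi(F_1)-\xi(F_2)=b\varphi(0)$.

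Given $u$, let $u'$ solve $q_2(u')=q_1(u)$. The log-likelihood ratio of $F_2$ to $F_1$ at the point $e^{q_1(u)}$ is
$$\ell(u)=u-u'+\log\big(q_1'(u)/q_2'(u')\big).$$
It vanishes for $u<\tau$. For $u\ge\tau$ we have $u'\ge\tau$ and $|u-u'|\le(4b/B)I(u)$, where $I(u)=\int_\tau^u|\varphi(z(w))|\,dw$. Hence $|\ell(u)|\le Cb\,(|\varphi(z(u))|+I(u))$. Let $U=\log(1/\beta)$, so that $z(U)=a$. Lemma \ref{l:extremal} yields
$$|\ell(u)|\le\begin{cases}Cb\,\eta\,e^{-2(U-u)},&u\le U,\\ Cb\,\eta^{\omega_\beta}(1+u-U),&u>U.\end{cases}$$
Take $b$ so small that $Cb\le1/2$ here. The bounds on $F_1,F_2$ now follow from
$$H^2\le\int_0^\infty\ell^2e^{|\ell|}e^{-u}\,du,\qquad{\rm TV}\le\int_0^\infty|\ell|e^{|\ell|}e^{-u}\,du .$$
For the censored laws, the first integral stops at $U$. The two atoms have masses $e^{-U}$ and $e^{-U'}$ with $|U-U'|\le Cb\eta$, so they contribute at most $Cb^2\beta\eta^2$.
\end{proof}

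\subsection{Proofs for Section \ref{sec:fit}}\label{sec:proofs2}

\begin{proof}[{\bf Proof of Theorem \ref{t:muntz}}]
Sorting the exponents preserves the inequalities $\gamma_j\ge j+1/2$, so we take them nondecreasing. Write $\omega=\omega(a)$, $M=\log(A/\eta)$ and $U=\log(1/a)$. We first build a kernel suited to power series, by Carleman's method \cite{carleman}. We then move the zeros of its transform onto the exponents $\gamma_j$.

\medskip\noindent{\bf Step 1: the kernel.}
On the upper half of the unit disc, define
$$v(z)=\sqrt{\frac{a-z}{1-az}},\qquad W(z)=\frac{2\sqrt a}{v(z)+\sqrt a}\exp\Big\{\frac{4M}\pi\big(\arctan\sqrt a-\arctan v(z)\big)\Big\},$$
where $\Re v>0$. The function $W$ is analytic and bounded, and it extends continuously to the boundary except at $z=1$. It is positive on $[-1,a]$, and $W(0)=1$.

On the circular arc we have $|v|=1$ and $\Re\arctan v=\pi/4$. Hence $|W|\le\mu:=2e^{-M\omega}$ there. On $[a,1)$ the number $v$ is purely imaginary, so $\Re\arctan v=0$ and $|v+\sqrt a|^2=z(1-a^2)/(1-az)\ge z$. Hence $|W(z)|\le2\sqrt{a/z}\,e^{M(1-\omega)}$ on $[a,1)$. The kernel $K(u)=\pi^{-1}\Im W(e^{-u})$, $0<u\le U$, therefore satisfies
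\begin{equation}\label{e:Knorm}
\|K\|_1\le\frac4\pi e^{M(1-\omega)} .
\end{equation}
Let $\Phi$ be its Laplace transform. For $s>0$, integrate $z^{s-1}W(z)$ around the half-disc, with small indentations at $0$ and $1$, and take imaginary parts. The segment $[0,a]$ contributes nothing, and the arc contributes at most $\pi\mu$. We obtain
\begin{equation}\label{e:sine}
|\Phi(s)-J(s)\sin\pi s|\le\mu,\qquad\text{where }\ J(s)=\frac1\pi\int_0^1y^{s-1}W(-y)\,dy .
\end{equation}
The function $J$ is positive and decreases to $0$. Also, $\pi sJ(s)\to W(0)=1$ as $s\downarrow0$, so $|\Phi(0)-1|\le\mu$.

\medskip\noindent{\bf Step 2: moving the zeros.}
Let $d\ge0$ be the number of integers $j\ge1$ with $J(j+1/2)>\mu$. By \eqref{e:sine}, for each $j\le d$ the function $\Phi$ has opposite signs at $j\pm1/2$, and hence a zero $\sigma_j\in(j-1/2,j+1/2)$. Moreover,
\begin{equation}\label{e:small}
|\Phi(s)|\le2\mu\qquad\text{for all real }s\ge d+3/2 .
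\end{equation}
The $\sigma_j$ are distinct and $\sigma_j<\gamma_j$. Applying Lemma \ref{l:move} $d$ times, we get a kernel $\widetilde K$ on $[0,U]$ with $\|\widetilde K\|_1\le\|K\|_1$ and transform
$$\widetilde\Phi(s)=\Phi(s)\prod_{j=1}^d\frac{1-s/\gamma_j}{1-s/\sigma_j}.$$
We have $\widetilde\Phi(0)=\Phi(0)$, and $\widetilde\Phi(\gamma_i)=0$ for $i\le d$. For $i>d$, each factor of the product lies in $[0,1]$ at $s=\gamma_i$, since $\gamma_i\ge\gamma_j>\sigma_j$. Thus $|\widetilde\Phi(\gamma_i)|\le2\mu$ by \eqref{e:small}. Termwise integration gives
$$\int_0^Ug(e^{-u})\widetilde K(u)\,du=c_0\Phi(0)+\sum_{i>d}c_i\widetilde\Phi(\gamma_i).$$
Since $|c_0|\le|g(1)|+A\le2A$, we conclude from \eqref{e:Knorm} that
\begin{equation}\label{e:origin}
|g(0)|=|c_0|\le\eta\|K\|_1+\mu|c_0|+2\mu A\le\Big(\frac4\pi+8\Big)A^{1-\omega}\eta^\omega .
\end{equation}

\medskip\noindent{\bf Step 3: the other points.}
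For finite sums, we merge equal exponents and apply Lemma \ref{l:origin} to $\pm g$. This extends \eqref{e:origin} to every point of $(0,a)$. The partial sums of an infinite series satisfy the hypotheses with $\eta+o(1)$ and $A+o(1)$, so the bound passes to the limit. On $[a,1]$ it is trivial.
\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{p:stable}}]
Put $z=(t/t_0)^{-\theta}$, $a=(t_0\beta)^\theta$ and $A=\max\{1,2B/\rho\}$. By \eqref{e:class},
$$f(z):=\log Q_F(t)-\log Q_G(t)=b_0-\frac{\xi(F)-\xi(G)}\theta\log z+\sum_{j\ge1}b_jz^{\gamma_j},$$
where $\sum_{j\ge1}|b_j|\le A$ and $\gamma_j\ge j$. For $\cE^\circ$ this is clear. For $\cE$, we interleave the two sequences of exponents, each of which satisfies $\rho_j/\theta\ge2j$. By assumption, $|f|\le A\eta$ on $[a,1]$.

Let $S=1+\sqrt a\log(1/\eta)$ and $h=h_0/S$, where $h_0=\min\{1,-(\theta/4)\log(t_0\bar\beta)\}$. Then $ae^{2h}<1$. We remove the logarithm and the first exponent by differencing:
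$$f^\sharp(z)=f(e^{-h}z)-f(z),\qquad g(z)=f^\sharp(e^{-h}z)-e^{-h\gamma_1}f^\sharp(z).$$
The function $g$ equals a constant plus
$$\sum_{j\ge2}b_j(e^{-h\gamma_j}-1)(e^{-h\gamma_j}-e^{-h\gamma_1})z^{\gamma_j},$$
and $|g|\le4A\eta$ on $[ae^{2h},1]$. Its $j$-th exponent is $\gamma_{j+1}\ge j+1$, so Theorem \ref{t:muntz} applies with the constants $4A$ and $4A\eta$. Since $\omega(a)-\omega(ae^{2h})\le3h\sqrt a$, we get
$$\sup_{0<z\le1}|g(z)|\le r_0:=40e^3A\,\eta^{\omega(a)} .$$

Now $|f^\sharp|\le2A\eta\le r_0$ on $[e^{-h},1]$, and $|f^\sharp(e^{-h}z)|\le r_0+e^{-h}|f^\sharp(z)|$. By induction, $|f^\sharp|\le r_0/(1-e^{-h})\le2r_0/h$ on $(0,1]$. For $z<a$, let $i=\lceil h^{-1}\log(a/z)\rceil$. Then $ze^{ih}\in[a,1]$, and so
$$|f(z)|\le A\eta+2ir_0/h\le CS^2\eta^{\omega(a)}\big(1+\log(a/z)\big).$$
As $\log(a/z)=\theta\log(\beta t)$, this is the claim.
\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{p:diam}}]
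At the nodes $u_j$ used in \eqref{e:S}, we have $|q_F-q_G|<6B\eta$. Consecutive nodes are at most $1/k\le\eta$ apart. Also, $\log(n/k)\ge u_{k+1}\ge\log(n/k)-1/k$, and the last quantity exceeds $\tau+\eta$ if $c$ is small. So every point of $[\tau,\log(n/k)]$ is within $2\eta$ of a node. By the Lipschitz bound, $|q_F-q_G|\le14B\eta$ on this interval. Apply Proposition \ref{p:stable} with $\beta=k/n$ and with $\max\{1,14B\}\eta$ in place of $\eta$.
\end{proof}

\subsection{Proofs for Section \ref{sec:optimal}}\label{sec:proofs3}

The lower bounds use the two-point method, as in \cite{hallwelsh}. Suppose that the observed data have laws within total variation distance $1/3$ under two hypotheses. Then, under one of them, any estimator errs by at least half the difference of the two indices with probability at least $1/3$.

\begin{proof}[{\bf Proof of Theorem \ref{t:main}}]
(a) By Lemma \ref{l:renyi}, the event $\{\max_{j>k_n}|E_{[j]}-u_j|\le\eta_n\}$ has probability at least $1-\delta$. On this event, if $j>k$ and $u_j\ge\tau+\eta_n$, then $E_{[j]}\ge\tau$ and
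$$|\log X'_{[j]}-q_F(u_j)|=|q_F(E_{[j]})-q_F(u_j)|\le2B\eta_n .$$
Hence $F\in\cS_k(\eta_n)$. The bound follows from Proposition \ref{p:diam}, because
$$1+(k/n)^{\theta/2}\log(1/\eta_n)\le Cx^{\theta/2}\qquad\text{and}\qquad\eta_n^{\omega_{k/n}}\le(x/\delta)^{1/2}\,r_n(k_0).$$

(b) Apply Lemma \ref{l:pair} with $\eta=k^{-1/2}$ and $\beta=(1-1/\log n)k/n$. Its conditions hold for large $n$, since $4\Lambda\sim2\log n$ and $\sqrt a\ge(1-o(1))/\log n$. We have $S\le Cx^{\theta/2}$ and $0\le\omega_\beta-\omega_{k/n}\le C/\log n$. Therefore
$$|\xi(F_1)-\xi(F_2)|\ge c\,b\,x^{-C}r_n(k_0).$$
It remains to bring the laws of the data within distance $1/3$, by taking $b$ to be a small constant.

\medskip\noindent{\bf Case $k_0<k_n$.} Here $x=1$ and $\eta^{\omega_\beta}\le C\eta$. So $nH^2(F_1,F_2)\le Cb^2$, and no contamination is needed.

\medskip\noindent{\bf Case $k_0\ge k_n$.} Use the contamination $X_i'=X_i\wedge X_{[k_0+1]}$. Since $nH^2(F_1^*,F_2^*)\le Cb^2$, the two clean samples can be coupled so that their versions censored at $Q_{F_1}(1/\beta)$ agree with probability at least $1-Cb$. Under $F_1$, the number of censored values is binomial with mean $k_0(1-1/\log n)$. By Chebyshev's inequality, it exceeds $k_0$ with probability at most $(\log n)^2/k_0\to0$. If the censored samples agree and at most $k_0$ values are censored, then the contaminated samples agree too.
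\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{t:replace}}]
Put $\varepsilon=m/n$. For the upper bound, let
$$\Lambda=-\log(n^{-1/2}+\varepsilon),\qquad k=\lceil n\Lambda^{-2/\theta}\rceil,\qquad\eta=(\delta k/2)^{-1/2}+2m/k .$$
For large $n$ and small $\varepsilon$, we have $2m\le k\le\bar\beta n$ and $1/k\le\eta\le c$. Consider $j>k$ with $u_j\ge\tau+\eta$. Then $j\le1+n/t_0\le n-m$, and
$$X_{[j+m]}\le X'_{[j]}\le X_{[j-m]},\qquad|u_{j\pm m}-u_j|\le2m/k .$$
By Lemma \ref{l:renyi} with $l=k-m$, with probability at least $1-\delta$ we have $|E_{[j\pm m]}-u_j|\le\eta$ for all such $j$. In that case $F\in\cS_k(\eta)$. Since $\log(1/\eta)\le\Lambda$, the quantity $(k/n)^{\theta/2}\log(1/\eta)$ is bounded. Proposition \ref{p:diam} thus bounds the error by
$$C\eta\le C\big(\Lambda^{1/\theta}n^{-1/2}+\varepsilon\Lambda^{2/\theta}\big).$$
This is the claimed upper bound, because $\Lambda\le\min\{\log n,\log(1/\varepsilon)\}$.

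The first term of the lower bound comes from Corollary \ref{c:regimes}(i). For the second, apply Lemma \ref{l:pair} with $\beta=(\log(1/\varepsilon))^{-2/\theta}$ and $\eta=\varepsilon/\beta$. For small $\varepsilon$ its conditions hold, $S\le C$, and $\eta\le\eta^{\omega_\beta}\le C\eta$. So the two indices differ by at least $cb\eta$, while ${\rm TV}(F_1,F_2)\le Cb\varepsilon$. Couple the two samples optimally, coordinate by coordinate. By Markov's inequality, they differ in more than $m$ places with probability at most $Cb$. Otherwise the adversary can turn the first sample into the second. It remains to choose $b$ with $Cb\le1/3$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{t:asym}}]
Let $n$ be large, and put $k=\lceil n^\nu\rceil$, $r=\lceil\log\log n\rceil\ge2$ and $h=r\log2$. Define the ranks $j_i=(k+1)2^{r(2r+1-i)}$ for $0\le i\le2r+1$. The points $y_i=\log(n/j_i)$ satisfy $y_i=y_0+ih$ and $y_0\sim(1-\nu)\log n$. Let $D\in\mathbb R^{2r+1}$ be the vector of slopes
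$$D_i=h^{-1}\log\big(X_{[j_{i+1}]}/X_{[j_i]}\big),\qquad0\le i\le2r .$$
Let $T$ be the shift $(Ts)_i=s_{i+1}$. Let $\mathcal V$ be the set of initial segments $(s_0,\dots,s_{2r})$ of sequences annihilated by $\prod_{l=1}^r(T-\lambda_l)$, for some $\lambda_l\in[0,1/r]$. Define $\widehat\xi$ as the smallest minimizer, over $w\in\{0,1/n,2/n,\dots,n\}$, of the sup-norm distance from $D-w\mathbf 1$ to $\mathcal V$.

Use \eqref{e:asym} with $R=1/(1-\nu)$, and let $\bar q(u)=\xi u+c_0+\sum_jP_j(u)e^{-\rho_ju}$. This function is Lipschitz on $[0,\infty)$. The sequence
$$s_i=h^{-1}\big(\bar q(y_0+(i+1)h)-\bar q(y_0+ih)\big)-\xi$$
is annihilated by $\prod_j(T-2^{-r\rho_j})^{1+\deg P_j}$. Hence its initial segment $s$ lies in $\mathcal V$ for large $n$. By Lemma \ref{l:renyi}, $\max_i|E_{[j_i]}-y_i|=O_P(k^{-1/2})$. At these points the remainder in \eqref{e:asym} is at most $n^{-1+o(1)}$. Thus $\|D-\xi\mathbf 1-s\|_\infty=O_P(k^{-1/2})$.

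By the definition of $\widehat\xi$, there is then $\widehat s\in\mathcal V$ with
$$(\widehat\xi-\xi)\mathbf 1=s-\widehat s+\epsilon,\qquad\|\epsilon\|_\infty=O_P(k^{-1/2}).$$
Apply the product of the two annihilating polynomials, which has degree $2r$, at the index $0$. This removes $s$ and $\widehat s$, and gives
$$(1-1/r)^{2r}\,|\widehat\xi-\xi|\le(1+1/r)^{2r}\,\|\epsilon\|_\infty .$$
Therefore $|\widehat\xi-\xi|\le81\|\epsilon\|_\infty=O_P(n^{-\nu/2})$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{beirlant} J. Beirlant, G. Dierckx, Y. Goegebeur and G. Matthys. Tail index estimation and an exponential regression model. {\em Extremes} 2, 1999.

\bibitem{bks17} S. Bhattacharya, M. Kallitsis and S. Stoev. Trimming the Hill estimator: robustness, optimality and adaptivity. arXiv:1705.03088, 2017.

\bibitem{bks19} S. Bhattacharya, M. Kallitsis and S. Stoev. Data-adaptive trimming of the Hill estimator and detection of outliers in the extremes of heavy-tailed data. {\em Electron. J. Stat.} 13, 2019.

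\bibitem{borwein} P. Borwein and T. Erd\'elyi. {\em Polynomials and Polynomial Inequalities}. Springer, 1995.

\bibitem{brazauskas} V. Brazauskas and R. Serfling. Robust estimation of tail parameters for two-parameter Pareto and exponential models via generalized quantile statistics. {\em Extremes} 3, 2000.

\bibitem{caeiro} F. Caeiro, M. I. Gomes and L. H. Rodrigues. Reduced-bias tail index estimators under a third-order framework. {\em Comm. Statist. Theory Methods} 38, 2009.

\bibitem{carleman} T. Carleman. {\em Les fonctions quasi analytiques}. Gauthier-Villars, 1926.

\bibitem{daskalakis} C. Daskalakis, V. Kontonis, C. Tzamos and M. Zampetakis. A statistical Taylor theorem and extrapolation of truncated densities. {\em Conference on Learning Theory}, 2021.

\bibitem{demanet} L. Demanet and A. Townsend. Stable extrapolation of analytic functions. {\em Found. Comput. Math.} 19, 2019.

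\bibitem{dierckx} G. Dierckx, Y. Goegebeur and A. Guillou. An asymptotically unbiased minimum density power divergence estimator for the Pareto-tail index. {\em J. Multivariate Anal.} 121, 2013.

\bibitem{donoholiu} D. L. Donoho and R. C. Liu. The ``automatic'' robustness of minimum distance functionals. {\em Ann. Statist.} 16, 1988.

\bibitem{drees} H. Drees. Minimax risk bounds in extreme value theory. {\em Ann. Statist.} 29, 2001.

\bibitem{feuerverger} A. Feuerverger and P. Hall. Estimating a tail exponent by modelling departure from a Pareto distribution. {\em Ann. Statist.} 27, 1999.

\bibitem{hall} P. Hall. On some simple estimates of an exponent of regular variation. {\em J. Roy. Statist. Soc. Ser. B} 44, 1982.

\bibitem{hallwelsh} P. Hall and A. H. Welsh. Best attainable rates of convergence for estimates of parameters of regular variation. {\em Ann. Statist.} 12, 1984.

\bibitem{hill} B. M. Hill. A simple general approach to inference about the tail of a distribution. {\em Ann. Statist.} 3, 1975.

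\bibitem{honest} Honest confidence sets for the tail index under second-order bias of unknown exponent. Preprint, arXiv:2612.08077, 2026.

\bibitem{nevanlinna} R. Nevanlinna. {\em Analytic Functions}. Springer, 1970.

\bibitem{polya} G. P\'olya and G. Szeg\H{o}. {\em Problems and Theorems in Analysis II}. Springer, 1976.

\bibitem{schwartz} L. Schwartz. {\em \'Etude des sommes d'exponentielles}. Hermann, 1959.

\bibitem{shanks} D. Shanks. Non-linear transformations of divergent and slowly convergent sequences. {\em J. Math. and Phys.} 34, 1955.

\bibitem{smith} P. W. Smith. An improvement theorem for Descartes systems. {\em Proc. Amer. Math. Soc.} 70, 1978.

\bibitem{trefethen} L. N. Trefethen. Quantifying the ill-conditioning of analytic continuation. {\em BIT} 60, 2020.

\bibitem{zou} J. Zou, R. A. Davis and G. Samorodnitsky. Extreme value analysis without the largest values: what can be done? {\em Probab. Engrg. Inform. Sci.} 34, 2020.

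\end{thebibliography}

\end{document}
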